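\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[left=2cm, top=2cm, right=2cm, bottom=2cm]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\fdd}{\stackrel{f.d.d.}{\longrightarrow}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[teo]{Definition}
\newtheorem{remark}[teo]{Remark}

\begin{document}

\title{The shortest tapered filter giving fractional Brownian motion on an interval%
\thanks{\textit{MSC subject classifications}. Primary 60G22, secondary 60F05, 42A82.
\textit{Key words and phrases}. Linear processes, tapered filters, $m$-dependence,
positive definite extensions.}}
\author{Claude}
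\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the partial sums $\sum_{k=1}^{[nt]}X_k^{(n)}$, $0\le t\le 1$, of linear processes whose filter vanishes beyond the lag $\lambda(n)$. We ask how small $\lambda(n)$ can be if the finite dimensional distributions converge, after normalization, to those of fractional Brownian motion $B_H$, $H\ne1/2$. The answer is given by a finite constant $c(H)$. Convergence forces $\liminf\lambda(n)/n\ge c(H)$, even for arbitrary stationary $\lambda(n)$-dependent sequences. Conversely, for every $c>c(H)$, a smooth real-valued taper of length $cn$ applied to the usual power filter gives $B_H$ on $[0,1]$, for innovations with finite variance and for hard tapered Pareto innovations. We prove that $c(H)=1$ if and only if $H\le H_0=0.8457\ldots$, that $c(H)-1\sim C_0(H-H_0)^{1/(2H_0)}$ as $H\downarrow H_0$, and that $c(H)=\frac{\pi}{4\sqrt{1-H}}-1+O(\sqrt{1-H})$ as $H\uparrow1$.
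\end{abstract}

\section{Introduction}

In \cite{P1} Paulauskas studied the family of linear processes
\begin{equation}\label{lin}
X_k^{(n)}=\sum_{j=0}^{\infty}a_jf_n(j)\xi_{k-j}^{(n)},\qquad k\in\Z,
\end{equation}
and the normalized partial sums
$$
Z_n(t)=A_n^{-1}\sum_{k=1}^{[nt]}X_k^{(n)} .
$$
Here $\{a_j\}$ is a fixed filter, $f_n$ is a taper, and for each $n$ the innovations $\xi_k^{(n)}$ are independent and identically distributed (i.i.d.). We are interested in filters with $a_j\sim j^{-\beta}$ in the following two cases:

\smallskip
(LRD) $1/2<\beta<1$, long-range dependence;

(ND) $1<\beta<3/2$ and $\sum_{j\ge0}a_j=0$, negative dependence.
\smallskip

\noindent In both cases we put $H=3/2-\beta$. We standardize the innovations in (\ref{lin}) and assume that
\begin{equation}\label{lind}
E\xi_0^{(n)}=0,\qquad E(\xi_0^{(n)})^2=1,\qquad
E(\xi_0^{(n)})^2\ind{[|\xi_0^{(n)}|>\e\sqrt n]}\to0\quad\hbox{for all }\e>0 .
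\end{equation}
This covers any fixed law with finite positive variance. It also covers the Pareto innovations of \cite{P1}, with index $0<\alpha<2$ and tapering level $b(n)\to\infty$, in the whole range $b(n)^\alpha/n\to0$ of hard tapering. Indeed, their standardized third absolute moment is $O(b(n)^{\alpha/2})=o(\sqrt n)$.

Without a taper the limit of $Z_n$ is fractional Brownian motion (FBM) $B_H$. Sabzikar and Surgailis \cite{SS} took $f_n(j)=\exp(-j/\lambda(n))$ and found three regimes. The limit is Brownian motion if $\lambda(n)/n\to0$ (strong tapering), FBM if $\lambda(n)/n\to\infty$ (weak tapering), and a different Gaussian process if $\lambda(n)\sim cn$ (moderate tapering). The boundary case $\beta=1$ for this taper was recently treated in \cite{Yu}. Paulauskas pointed out that filters used in practice are finite, and took $f_n(j)=\ind{[0\le j\le\lambda(n)]}$ with $\lambda(n)=cn^{\gamma_1}$. He obtained the same three regimes, with yet another process in the moderate case. Functional convergence and stable limits were added in \cite{P2}.

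In these theorems FBM with $H\ne1/2$ appears only when the filter is much longer than the sample. The purpose of this paper is to find how far this condition can be relaxed by a better choice of the taper, if FBM is required on the interval $[0,1]$, which corresponds to the sample $X_1^{(n)},\dots,X_n^{(n)}$. We show that moderate tapering is enough, provided real-valued tapers are allowed. We also show that there is a sharp bound $\lambda(n)\ge(c(H)+o(1))n$, which no choice of filter, innovations or normalization can overcome. For $H\ne1/2$ the constant behaves as follows:
\begin{equation}\label{summary}
c(H)=\left\{\begin{array}{ll}
1, & H\le H_0,\\[1mm]
1+(C_0+o(1))(H-H_0)^{1/(2H_0)}, & H\downarrow H_0,\\[1mm]
\dfrac{\pi}{4\sqrt{1-H}}-1+O(\sqrt{1-H}), & H\uparrow1 .
\end{array}\right.
\end{equation}
Here $H_0=0.8457\ldots$, and $2-2H_0=0.3084\ldots$ is the Littlewood--Salem--Izumi constant from the theory of positive cosine sums, see \cite[Ch.~V]{Zyg} and \cite{AL}.

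The closest earlier work known to us concerns exact simulation. Stein \cite{Stein} and Gneiting et al.\ \cite{Gn} change a covariance outside the region of interest so that it gets compact support, and give support radii which are sufficient for this. The idea of such a change is theirs. For fractional Brownian surfaces Stein also adds a random linear function, so the resulting increments do not have a finite range of dependence. Matching given correlations by a finite filter is studied in signal processing, see \cite{Steinhardt}. Restrictions which compact support puts on a positive definite function go back to Boas and Kac \cite{BK} and Bohman \cite{Boh}. The first line of (\ref{summary}) follows quickly from classical facts about cosine integrals. The main work lies in the other two lines, and we know of no earlier result on the minimal length for $H>H_0$.

In Section 2 we define $c(H)$ by an extremal problem and prove that it is the exact threshold for the limit theorem. In Section 3 we prove the first two lines of (\ref{summary}). In Section 4 we locate $c(H)$ in an explicit interval of length $3/2$ for every $H>1/2$ and prove the last line.

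\section{Limit theorems for linear processes with filters of minimal length}

We write $\hat K(x)=\int e^{itx}K(t)\,dt$. A function has \emph{spectrum in} a compact set $I$ if it equals $\hat K$ for a distribution $K$ supported in $I$. By the Paley--Wiener--Schwartz theorem, $F$ has spectrum in $[-c,c]$ if and only if it is entire and $|F(z)|\le C(1+|z|)^Ce^{c|\Im z|}$. The letter $C$ denotes positive constants which may change from place to place. Throughout, $\sigma$ is the Fourier transform of a fixed smooth even probability density supported in $[-1,1]$. Thus $\sigma$ is a real even Schwartz function, $\sigma(0)=1$, and $1-\sigma(y)^2\ge C^{-1}\min(1,y^2)$.

Let $0<H<1$, and let $R_H$ be the distribution with $\hat R_H(x)=|x|^{1-2H}$. It is a positive multiple of $(|t|^{2H})''$.

\begin{definition}\label{def}
A number $c\ge0$ is \emph{admissible} if there is an even function $F=\hat K\ge0$ with spectrum in $[-c,c]$ such that $K=R_H$ on $(-1,1)$, that is,
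\begin{equation}\label{match}
\int P(x)F(x)\,dx=\int P(x)|x|^{1-2H}dx\qquad\hbox{for all }P=\hat\psi,\ \psi\in C_c^\infty(-1,1).
\end{equation}
We denote by $c(H)$ the infimum of the admissible numbers.
\end{definition}

It is enough to have (\ref{match}) up to a positive factor. Since $R_{1/2}=\delta_0$, we have $c(1/2)=0$. For $H\ne1/2$ the distribution $R_H$ is a non-vanishing smooth function off the origin, so $c(H)\ge1$. Finiteness of $c(H)$ will follow from Theorems \ref{thm2} and \ref{thm3}.

A stationary sequence $\{X_k\}$ is $\lambda$-dependent if $\{X_k,\,k\le0\}$ and $\{X_k,\,k>\lambda\}$ are independent. A linear process whose filter vanishes beyond the lag $\lambda$ has this property. We consider the convergence of finite dimensional distributions (f.d.d.)
\begin{equation}\label{conv}
\{Z_n(t),\ 0\le t\le1\}\fdd\{B_H(t),\ 0\le t\le1\}.
\end{equation}

\begin{teo}\label{thm1}
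{\rm (a)} Let $0<H<1$, and for each $n$ let $\{X_k^{(n)},\,k\in\Z\}$ be a strictly stationary $\lambda(n)$-dependent sequence. If {\rm(\ref{conv})} holds with some $A_n>0$, then $\liminf\lambda(n)/n\ge c(H)$.

{\rm (b)} Let $H\ne1/2$ and $c>c(H)$. There is a real function $f\in C^\infty[0,\infty)$, with $f(0)=1$ and $f=0$ on $[c,\infty)$, having the following property. For every filter of type {\rm(LRD)} or {\rm(ND)} with $\beta=3/2-H$, and all innovations satisfying {\rm(\ref{lind})}, the processes {\rm(\ref{lin})} with $f_n(j)=f(j/n)$ satisfy {\rm(\ref{conv})} with $A_n=Cn^H$.
\end{teo}

\begin{remark}
Part (a) needs neither linearity nor moment assumptions. By scaling, the threshold for convergence on $[0,T]$ is $Tc(H)$. In particular, for $H\neq1/2$, convergence to FBM on the whole half-line requires $\lambda(n)/n\to\infty$, whatever finite filter is used.
\end{remark}

{\it Proof of Theorem \ref{thm1}}. We first record two properties of a function $F$ from Definition \ref{def}. Fix $P\ge0$ as in (\ref{match}) with $P\ge1$ on $[0,1]$. Applying (\ref{match}) to the translates of $P$, we get
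\begin{equation}\label{local}
\int_x^{x+1}F(y)\,dy\le C(1+|x|)^{1-2H},
\end{equation}
where $C$ does not depend on $F$ or $c$ and is locally bounded in $H$. Hence
\begin{equation}\label{WF}
W_F(t)=\frac1{2\pi}\int\frac{|e^{itx}-1|^2}{x^2}F(x)\,dx
\end{equation}
is an even continuous function with $W_F(0)=0$ and $W_F''=2K$. Therefore
\begin{equation}\label{WF2}
W_F(t)=C|t|^{2H}\ \hbox{ for }|t|\le1,\qquad W_F\hbox{ is affine on }[c,\infty).
\end{equation}
The rest of the proof is divided into three propositions.

\begin{prop}\label{prop1}
Under the assumptions of part {\rm(a)}, every finite limit point $c$ of $\lambda(n)/n$ is admissible.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop1}]
Put $\|Y\|=E\min(1,|Y|)$. By stationarity, $\|X_1^{(n)}/A_n\|\le\|Z_n(t+1/n)\|+\|Z_n(t)\|$ for all $t\geq0$. Averaging over $t\in[0,\delta]$, $\delta\le1/2$, and using bounded convergence, we get
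$$
\limsup_{n\to\infty}\|X_1^{(n)}/A_n\|\le\frac2\delta\int_0^{2\delta}\|B_H(t)\|\,dt\le4(2\delta)^H .
$$
So $X_1^{(n)}/A_n\to0$ in probability. Since $[n(s+t)]-[ns]-[nt]\in\{0,1\}$, the processes $Z_n(s+\cdot)-Z_n(s)$ and $Z_n$ have asymptotically the same f.d.d. It follows that $Z_n(t)$ is tight for every $t\ge0$.

Take a subsequence along which $\lambda(n)/n\to c$ and the f.d.d.\ at all rational $t\ge0$ converge to those of a process $Z$. This process has stationary increments, and an increment over an interval of length $t\le1$ has the law $N(0,t^{2H})$. Thus $Z$ is centered and square integrable, and it extends to $[0,\infty)$ by continuity in $L^2$. Its increments over two intervals at distance greater than $c$ are independent. Let $W(t)=EZ(|t|)^2$ and $K=W''/2$. Then $K(t-s)=\partial_s\partial_tEZ(s)Z(t)$ is the covariance of the generalized derivative of $Z$. Hence $K$ is positive definite and is supported in $[-c,c]$. On $(-1,1)$ it equals $(|t|^{2H})''/2$, and $\hat K\ge0$ by the Bochner--Schwartz theorem.
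\end{proof}

Now let $d=H-1/2\ne0$. By $t_+^{d-1}$ we mean the distributional derivative of $t_+^d/d$.

\begin{prop}\label{prop2}
For $c>c(H)$ there is a real $f\in C^\infty[0,\infty)$, with $f(0)=1$ and $f=0$ on $[c,\infty)$, such that $F=|\hat g|^2$, where $g=f(t)t_+^{d-1}/\Gamma(d)$, satisfies Definition \ref{def}.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop2}]
Take an admissible $c_0<c$, a corresponding $F_0=\hat K_0$, and a smooth probability density $p$ supported in $(1,c/c_0)$. Put
$$
K_1(t)=\int p(s)s^{2H-2}K_0(t/s)\,ds,\qquad \hat K_1(x)=\int p(s)s^{2H-1}F_0(sx)\,ds .
$$
Then $K_1$ is supported in $[-c,c]$, and it equals $R_H$ on $(-1,1)$ by homogeneity. Being a multiplicative convolution with a smooth function, it is smooth off the origin. So $K_1-R_H$ is smooth on $\R$ and is a power function for large $|t|$. Consequently $\hat K_1(x)-|x|^{-2d}$ and all its derivatives decrease faster than any power as $|x|\to\infty$. Also $\hat K_1(x)>0$ for $x\ne0$, because the zeros of $F_0$ are isolated. Add to $K_1$ a small positive multiple of a non-zero even smooth function $\psi\ge0$ supported in $1<|t|<c$. We obtain a function $F$ which has all these properties and is positive on the whole line.

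The map $w=(1-iz)^{-1}$ takes the upper half-plane onto the disc $|w-1/2|<1/2$, and $\infty$ to $0$. As a function of $w$, $F(x)(1+x^2)^d$ is smooth and positive on the boundary circle, is symmetric under conjugation, and equals $1$ at $w=0$. It therefore equals $|\Psi|^2$, where the outer function $\Psi$ is smooth and zero-free in the closed disc, $\Psi(\bar w)=\overline{\Psi(w)}$, and $\Psi(0)=1$. Put $G(z)=w^d\Psi(w)$. Then $F(x)=|G(x)|^2=G(x)G(-x)$ on $\R$. The formula $G(z)=F(z)/G(-z)$, $\Im z\le0$, extends $G$ to an entire function with $|G(z)|\le C(1+|z|)^Ce^{c|\Im z|}$. So $G=\hat g$ for a real distribution $g$ supported in $[-c,c]$.

For every $N\geq 3$, Taylor's formula gives
$$
G(z)=\sum_{m=0}^{N-1}\psi_mw^{d+m}+O(|w|^{d+N}),\qquad \Im z\ge0,\quad\psi_0=1 .
$$
Here $w^{d+m}$ is the Fourier transform of $e^{-t}t_+^{d+m-1}/\Gamma(d+m)$. The remainder is analytic in the upper half-plane, so it is the transform of a function in $C^{N-2}(\R)$ which vanishes for $t\le0$. As $N$ is arbitrary, $g$ has the stated form.
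\end{proof}

\begin{prop}\label{prop3}
The function $f$ from Proposition \ref{prop2} has the property stated in part {\rm(b)}.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop3}]
We use the standard method of $L^2$ convergence of kernels, see \cite{GKS}. In both cases (LRD) and (ND) we have $s_m:=\sum_{j=0}^ma_j\sim m^d/d$. Put $v_n(m)=0$ for $m<0$, and for $m\ge0$ put
$$
v_n(m)=n^{-d}\sum_{j=0}^ma_jf\Big(\frac jn\Big)
=n^{-d}\Big\{s_mf\Big(\frac mn\Big)-\sum_{j=0}^{m-1}s_j\Big(f\Big(\frac{j+1}n\Big)-f\Big(\frac jn\Big)\Big)\Big\}.
$$
For bounded $m/n$ we have $|v_n(m)|\le C((m+1)/n)^d$. Since $d>-1/2$, dominated convergence shows that $v_n([ny])\to v(y)$ in $L^2_{\rm loc}(\R)$, where $v(y)=0$ for $y\le0$ and
$$
v(y)=\frac1d\Big(y^df(y)-\int_0^ys^df'(s)\,ds\Big),\qquad y>0 .
$$
Note that $v'=\Gamma(d)g$. We can write
$$
n^{-H}\sum_{k=1}^{[nt]}X_k^{(n)}=n^{-1/2}\sum_{i\in\Z}h_{n,t}(i/n)\xi_{-i}^{(n)},\qquad
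h_{n,t}(y)=v_n([nt]+[ny])-v_n([ny]).
$$
The functions $h_{n,t}$ vanish outside a fixed interval and converge in $L^2(\R)$ to $h_t=v(t+\cdot)-v$.

If $h$ is a step function with compact support, then $n^{-1/2}\sum_ih(i/n)\xi_{-i}^{(n)}$ converges in law to $N(0,\int h^2)$, by (\ref{lind}) and Lindeberg's theorem. We approximate linear combinations of the $h_t$ in $L^2$ by such functions. The variance of the error tends to the squared $L^2$ distance. Hence the f.d.d.\ converge to those of a centered Gaussian process with covariance $\int h_sh_t$. By Plancherel's identity, $\int(h_t-h_s)^2=\Gamma(d)^2W_F(t-s)$. By (\ref{WF2}) this equals $C|t-s|^{2H}$ for $s,t\in[0,1]$.
\end{proof}

Propositions \ref{prop1}--\ref{prop3} together give Theorem \ref{thm1}. \qed

\begin{remark}
We do not claim that $f$ is non-negative. In the case (LRD) it must in fact exceed $1$ in absolute value somewhere, unlike the tapers of \cite{P1} and \cite{SS}. Indeed, for $0<t<1$ the quantity
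$$
\Gamma(d)^2t^{1-2d}K(t)=\int_0^\infty\big(u(1+u)\big)^{d-1}f(tu)f(t+tu)\,du
$$
does not depend on $t$. If $|f|\le1$, it would be strictly smaller than its limit as $t\to0$.
\end{remark}

\begin{remark}
The constant also has a finite-sample meaning. Let $\lambda^*(n)$ be the least order of a moving average whose covariances at the lags $0,\dots,n-1$ are exactly those of fractional Gaussian noise. Then $\lambda^*(n)/n\to c(H)$. The lower bound is Theorem \ref{thm1}(a) with Gaussian innovations. For the upper bound take an admissible $c$. By (\ref{WF}) and (\ref{WF2}), the sequence $W_F(\frac{k+1}n)-2W_F(\frac kn)+W_F(\frac{k-1}n)$ is positive definite, has the required first $n$ values up to a factor, and vanishes for $|k|\ge cn+1$. It remains to apply the Fej\'er--Riesz theorem.
\end{remark}

\section{The minimal length below and near the critical Hurst parameter}

In this section we find when a filter as long as the sample is sufficient, and how the minimal length starts to grow. For $1/2<H<1$ put $q=2H-1$ and $\kappa=2\Gamma(q)\cos(\pi q/2)$, so that $|t|^{q-1}$ has the Fourier transform $\kappa|x|^{-q}$. Let
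$$
T_H(x)=2\int_0^1t^{q-1}\cos xt\,dt,\qquad x_0=\frac{3\pi}2,\qquad\Delta(H)=-T_H(x_0).
$$
The functions $\log3t$ and $\cos x_0t$ have opposite signs on $(0,1)$. Hence
$$
\frac{d}{dH}\Big(3^{2H-2}\Delta(H)\Big)=-4\int_0^1(3t)^{2H-2}\log(3t)\cos x_0t\,dt>0 .
$$
Also $\Delta(1/2+)=-\infty$ and $\Delta(1-)>0$. So $\Delta$ has exactly one zero $H_0$ in $(1/2,1)$, and $\Delta'(H_0)>0$. This is the usual equation for the Littlewood--Salem--Izumi constant $2-2H_0$, and $H_0=0.8457\ldots$, see \cite{AL}. Let $q_0,\kappa_0$ be the values of $q,\kappa$ at $H_0$, and put
\begin{equation}\label{M}
M=\sup\big\{|\varphi'(0)|:\ \varphi\hbox{ has spectrum in }[-\tfrac12,\tfrac12],\ \varphi(0)=0,\ |\varphi(y)|\le|y|^{-q_0}\hbox{ on }\R\big\}.
\end{equation}
A function with spectrum in a fixed interval is reproduced by convolution with a fixed Schwartz function. As $|y|^{-q_0}$ is locally integrable, the functions in (\ref{M}) are uniformly bounded, and so are their derivatives of each order. Thus $0<M<\infty$.

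\begin{teo}\label{thm2}
We have $c(H)=1$ for $0<H\le H_0$, $H\ne1/2$, and $c(H)>1$ for $H_0<H<1$. As $H\downarrow H_0$,
$$
c(H)-1\sim C_0(H-H_0)^{1/(2H_0)},\qquad C_0=\Big(\frac{\Delta'(H_0)}{x_0\kappa_0M}\Big)^{1/(2H_0)} .
$$
\end{teo}

{\it Proof of Theorem \ref{thm2}}. Let $H<1/2$. Extend $|t|^{2H}$ from $[-1,1]$ by its tangent lines, and let $K$ be half of the second derivative of this extension. Then $K$ is supported in $[-1,1]$ and
$$
\hat K(x)=2H+2H(1-2H)\int_0^1(1-\cos xt)t^{2H-2}dt>0 .
$$
So $c(H)=1$.

Let $H>1/2$. In the rest of this section we normalize $K$ in Definition \ref{def} by $K(t)=|t|^{q-1}$ on $(-1,1)$. Constants are uniform for $H$ in compact subsets of $(1/2,1)$. For $x>0$ we have
\begin{equation}\label{T}
x^qT_H(x)=2\int_0^xt^{q-1}\cos t\,dt=\kappa+O(x^{q-1}).
\end{equation}
The local minima of this function are at the points $x_0+2\pi m$, $m\ge0$. Its values there increase strictly with $m$, because $t^{q-1}$ decreases. Hence $T_H\ge0$ for $H\le H_0$, and then $c(H)=1$. We also see that $x_0$ is the only zero of $T_{H_0}$ on $[0,\infty)$. For $H>H_0$ we need two estimates.

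\begin{prop}\label{prop4}
Let $0<M'<M$, and define $\e>0$ by $\Delta(H)=x_0\kappa M'\e^{2H}$. If $H>H_0$ is sufficiently close to $H_0$, then $1+\e$ is admissible.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop4}]
Take a function from (\ref{M}) with $|\varphi'(0)|>M'$. After multiplying by a unimodular constant and taking real and odd parts, we may assume that $\varphi$ is real and odd and that $\varphi'(0)>M'$. Replace it by $\eta_0\varphi((1-2\delta)y)\sigma(\delta y)$, with $\eta_0<1$ close to $1$ and then $\delta$ small. Now $\varphi$ is also a Schwartz function, and $|y|^q|\varphi(y)|\le\eta$ for some $\eta<1$ and all $q$ near $q_0$. Put
$$
F(x)=T_H(x)-\kappa\e^q\varphi(\e x)\sin\big((1+\e/2)x\big).
$$
The last term is even and has spectrum in $\{1\le|t|\le1+\e\}$. So we only have to check that $F\ge0$ on $[0,\infty)$.

By (\ref{T}), $x^qF(x)\ge(1-\eta)\kappa-Cx^{q-1}$. This is positive for $x\ge x_1$, where $x_1$ does not depend on $H$. On $[0,x_1]$ we have $F\to T_{H_0}$ uniformly as $H\downarrow H_0$, so it remains to treat a fixed small neighbourhood of $x_0$. There $x^qT_H(x)\ge-x_0^q\Delta(H)$, and hence, uniformly in $x$,
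$$
\frac{F(x)}{\kappa\e^{1+q}}\ge-\Big(\frac{x_0}x\Big)^qx_0M'-\varphi'(0)x\sin x+o(1).
$$
At $x=x_0$ the main term equals $x_0(\varphi'(0)-M')>0$, and the claim follows by continuity.
\end{proof}

\begin{prop}\label{prop5}
If $H>H_0$, $0<\e\le1$, and $1+\e$ is admissible, then $\Delta(H)\le C\e^{2H}$. Along any sequence of such pairs with $H\to H_0$ and $\e\to0$,
$$
\limsup\Delta(H)\e^{-2H}\le x_0\kappa_0M .
$$
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop5}]
The distribution $K-|t|^{q-1}\ind{[|t|<1]}$ is real, even, and supported in $\{1\le|t|\le1+\e\}$. Therefore
\begin{equation}\label{Fh}
0\le F(x)=T_H(x)+2\Re\big(e^{ix}h(x)\big),
\end{equation}
where $h$ has spectrum in $[0,\e]$ and $h(-x)=\overline{h(x)}$. The function $e^{ix}h(x)$ is the convolution of $F-T_H$ with a fixed Schwartz function, which keeps the frequencies in $[1,2]$ and removes the negative ones. By (\ref{local}) and (\ref{T}) we get $|h(x)|\le C(1+|x|)^{-q}$.

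Put $u(y)=\e^{-q}h(y/\e)$. This function has spectrum in $[0,1]$, and $|u(y)|\le C|y|^{-q}$. As explained after (\ref{M}), it follows that $|u|+|u'|+|u''|\le C$ on $\R$. Since $e^{ix_0}=-i$ and $u(0)$ is real, (\ref{Fh}) at $x_0$ gives
\begin{equation}\label{key}
\Delta(H)\le2\e^q\Im u(\e x_0)\le2x_0\e^{1+q}\big(|u'(0)|+C\e\big).
\end{equation}
This proves the first assertion.

For the second assertion we may pass to a subsequence along which $u\to u_0$ and $u'\to u_0'$ locally uniformly. The limit $u_0$ has spectrum in $[0,1]$. The function (\ref{T}) is negative at $x_0$ and has zero derivative there, so $T_H(x_0+s)\le Cs^2$ for $|s|\le1$. Thus (\ref{Fh}) gives
$$
0\le Cs^2+2\e^qu(0)\sin s+C\e^{1+q}.
$$
Taking $s=\pm\e^{(1+q)/2}$, we get $|u(0)|\le C\e^{(1-q)/2}$. Hence $u_0(0)=0$.

Next fix $y>0$, and choose $x\in[y/\e,y/\e+2\pi]$ with $e^{ix}u_0(y)=-|u_0(y)|$. By (\ref{T}) and (\ref{Fh}),
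$$
0\le\e^{-q}F(x)\to\kappa_0y^{-q_0}-2|u_0(y)| .
$$
As $|u_0|$ is even, the function $2\kappa_0^{-1}e^{-iy/2}u_0(y)$ belongs to the class in (\ref{M}). So $2|u_0'(0)|\le\kappa_0M$, and it remains to use (\ref{key}).
\end{proof}

The first assertion of Proposition \ref{prop5} shows that $c(H)>1$ for all $H>H_0$. Proposition \ref{prop4} shows that $c(H)\to1$ as $H\downarrow H_0$. We can therefore apply the second assertion with $\e\sim c(H)-1$. Letting $M'\uparrow M$, we obtain
$$
(c(H)-1)^{2H}\sim\frac{\Delta(H)}{x_0\kappa_0M}\sim\frac{\Delta'(H_0)}{x_0\kappa_0M}(H-H_0).
$$
The exponent $2H$ can be replaced by $2H_0$, since $(H-H_0)\log(H-H_0)\to0$. Theorem \ref{thm2} is proved. \qed

\section{The minimal length under strong long-range dependence}

In this section $1/2<H<1$ and, as before, $q=2H-1$. Let $j_H$ be the first positive zero of the Bessel function $J_{-H}$, and put
$$
D=D(H)=\frac{\pi}{2j_H}.
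$$

\begin{teo}\label{thm3}
For all $1/2<H<1$,
\begin{equation}\label{two}
D-1\le c(H)\le D+\frac12 .
\end{equation}
As $H\uparrow1$, the lower bound is attained up to a vanishing error:
\begin{equation}\label{sharp}
c(H)=D-1+O(D^{-1})=\frac{\pi}{4\sqrt{1-H}}-1+O\big(\sqrt{1-H}\big).
\end{equation}
\end{teo}

\begin{remark}
For example, (\ref{two}) and (\ref{zeros}) below give $6.8<c(0.99)<8.4$. The connection between FBM on an interval and the zeros of $J_{-H}$ is known from the series expansion of Dzhaparidze and van Zanten \cite{DZ}.
\end{remark}

{\it Proof of Theorem \ref{thm3}}. We begin with classical facts on Bessel functions, see \cite[Chs.~VII, XV]{Wat}. The function
$$
\Lambda(z)=(z/2)^HJ_{-H}(z/2)
$$
is even and entire. Its zeros are real and simple. We denote them by $0<\om_1<\om_2<\dots$ and $\om_{-k}=-\om_k$, so that $\om_1=2j_H=\pi/D$. We have
\begin{equation}\label{zeros}
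4(1-H)<j_H^2<4(1-H)(2-H),\qquad\om_{k+1}-\om_k>2\pi\quad(k\ge1).
\end{equation}
The first relation holds because the sums of the inverse squares and of the inverse fourth powers of the positive zeros of $J_\nu$ are $1/(4(\nu+1))$ and $1/(16(\nu+1)^2(\nu+2))$. The second follows from Sturm's comparison theorem, as $H^2>1/4$. In particular,
\begin{equation}\label{45}
\om_1<2\quad\hbox{and}\quad D>3/2\qquad\hbox{for }H\ge4/5 .
\end{equation}
Hankel's expansions give
\begin{equation}\label{hankel}
|\Lambda(z)|\le C(1+|z|)^{q/2}e^{|\Im z|/2},\qquad|\Lambda'(\om_k)|\ge C^{-1}|\om_k|^{q/2}\quad(|k|\ge2).
\end{equation}
The constant here is absolute. Indeed, the expansions are uniform for bounded orders. On bounded sets we use continuity in $H\in[1/2,1]$, the bound $\om_2>2\pi$, and the simplicity of positive zeros. For fixed $H$ the first inequality in (\ref{hankel}) can be reversed, with another constant, outside the discs $|z-\om_k|<1$.

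We also use the quadrature formula of Frappier and Olivier \cite{FO}, in the form proved by Grozev and Rahman \cite{GR}. Let $\nu>-1$, and let $z_k$ be the positive zeros of $J_\nu$. If $P$ is entire of exponential type at most $2s$ and $|x|^{2\nu+1}P(x)$ is integrable on $\R$, then
\begin{equation}\label{GR}
\int P(x)|x|^{2\nu+1}dx=\frac{2}{s^{2\nu+2}}\sum_{k\ge1}\frac{z_k^{2\nu}}{J_\nu'(z_k)^2}\big(P(z_k/s)+P(-z_k/s)\big).
\end{equation}
For $\nu=-H$ and $s=1/2$ this reads
\begin{equation}\label{quad}
\int P(x)|x|^{-q}dx=w_H\sum_{k\ne0}\frac{P(\om_k)}{\Lambda'(\om_k)^2},\qquad w_H>0 .
\end{equation}

We start with the lower bound. Its proof combines Bohman's inequality \cite{Boh} with a test function familiar from Logan's extremal problem, see \cite{GIT}.

\begin{prop}\label{prop6}
Every admissible $c$ satisfies $c\ge D-1$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop6}]
The entire function $P(x)=\Lambda(x)^2/(x^2-\om_1^2)$ has spectrum in $[-1,1]$, vanishes at every $\om_k$, and is $O(|x|^{q-2})$ at infinity. By (\ref{quad}), $\int P(x)|x|^{-q}dx=0$. Apply (\ref{match}) to $P((1-2\delta)x)\sigma(\delta x)$ and let $\delta\to0$. By (\ref{local}) and dominated convergence we get $\int PF=0$. In other words,
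$$
\int(x^2-\om_1^2)G(x)\,dx=0,\qquad\hbox{where}\quad G(x)=\frac{\Lambda(x)^2F(x)}{(x^2-\om_1^2)^2}\ge0 .
$$
The function $G$ is not identically zero and has exponential type at most $\ell=c+1$. Moreover, $(1+x^2)G$ is integrable. In (\ref{GR}) with $\nu=-1/2$ and $s=\ell/2$ the nodes are the odd multiples of $\pi/\ell$. Hence $\int(x^2-\pi^2/\ell^2)G(x)\,dx\ge0$. Comparing the two integrals, we get $\pi/\ell\le\om_1$, that is, $\ell\ge D$.
\end{proof}

\begin{prop}\label{prop7}
The number $D+1/2$ is admissible.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop7}]
If $H<4/5$, then $H<H_0$, so $1$ is admissible, while $D>1/2$ by (\ref{zeros}). Let $H\ge4/5$. When $\om l$ is a positive multiple of $\pi$, put
$$
K_{\om,l}(t)=\Big((l-|t|)\cos\om t+q\,\frac{\sin\om|t|}{\om}\Big)\ind{[|t|\le l]} .
$$
With $1$ or $-1$ in place of $q$, this is twice the autocorrelation of $\sin(\om s)\ind{[0\le s\le l]}$ or of $\cos(\om s)\ind{[0\le s\le l]}$, respectively. As $|q|<1$, the function $K_{\om,l}$ is positive definite.

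Let $K_1=K_{\om_1,D}$. For $k\ge2$ write $D$ as a convex combination of two consecutive multiples $l$ of $\pi/\om_k$, and let $K_k$ be the same combination of the functions $K_{\om_k,l}$. By (\ref{zeros}) and (\ref{45}), these values of $l$ lie in $(1,D+1/2)$. For a test function $\psi$, integration by parts gives $\int\psi K_k=O(\om_k^{-2})$. So
$$
K=\sum_{k\ge1}\Lambda'(\om_k)^{-2}K_k
$$
is an even positive definite distribution supported in $[-D-1/2,D+1/2]$.

Let $\psi\in C_c^\infty(-1,1)$ be even. Since $K_{\om,l}(t)$ is affine in $l$ for $|t|\le1\le l$, we have
$$
\int\psi K_k=\hat\chi(\om_k),\qquad\hbox{where}\quad\chi(t)=(D-|t|)\psi(t)+q\int_{|t|}^\infty\psi(s)\,ds .
$$
Here $\hat\chi$ has spectrum in $[-1,1]$ and is $O(x^{-2})$. By (\ref{quad}) and Parseval's identity, with a constant $C$ independent of $\psi$,
$$
\langle K,\psi\rangle=C\int\chi(t)|t|^{q-1}dt=CD\int\psi(t)|t|^{q-1}dt .
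$$
The last equality holds because $q\int_0^1t^{q-1}\int_t^1\psi(s)\,ds\,dt=\int_0^1s^q\psi(s)\,ds$. Thus $K$ is a positive multiple of $R_H$ on $(-1,1)$.
\end{proof}

To close the gap between $D-1$ and $D+1/2$, we reduce admissibility to interpolation at the points $\om_k$.

\begin{prop}\label{prop8}
Let $L>1$ and $\mu>0$. Suppose that $\Phi$ is bounded on $\R$, has spectrum in $[0,L]$, and
\begin{equation}\label{interp}
\Re\Phi\ge0\ \hbox{ on }\R,\qquad\Phi(\om_k)=0,\quad\Phi'(\om_k)=-i\mu\quad\hbox{for all }k\ne0 .
\end{equation}
Then $L-1$ is admissible.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop8}]
The entire function $N(z)=\frac12\big(\Phi(z)+\overline{\Phi(\bar z)}\big)$ satisfies $|N(z)|\le Ce^{L|\Im z|}$ and vanishes to second order at each $\om_k$. So $F=N/\Lambda^2$ is entire and is non-negative on $\R$. The lower bound for $|\Lambda|$ gives $|F(z)|\le Ce^{(L-1)|\Im z|}$ outside the discs $|z-\om_k|<1$. The maximum principle extends this bound to the discs. Hence $F$ has spectrum in $[1-L,L-1]$.

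Let $P$ be as in (\ref{match}); we may assume that it is real on $\R$. The function $P\Phi/\Lambda^2$ has at most simple poles at the points $\om_k$, with residues $-i\mu P(\om_k)/\Lambda'(\om_k)^2$. In the upper half-plane, outside the discs, it is $O(|z|^{-2})$. This is because $\Phi$ is bounded there and $|P(z)|\le C(1+|z|)^{-2}e^{|\Im z|}$. Integrating over large semicircles which avoid the discs, we get
$$
{\rm p.v.}\int\frac{P(x)\Phi(x)}{\Lambda(x)^2}\,dx=\pi\mu\sum_{k\ne0}\frac{P(\om_k)}{\Lambda'(\om_k)^2}.
$$
Taking real parts and using (\ref{quad}), we obtain $\int PF=\pi\mu w_H^{-1}\int P(x)|x|^{-q}dx$. A positive multiple of the even part of $F$ therefore satisfies Definition \ref{def}.
\end{proof}

The function $1+e^{iDx}$ satisfies (\ref{interp}) for $k=\pm1$, with $L=\mu=D$. We shall correct it in narrow neighbourhoods of all the other nodes, and show that this increases $L$ only by $O(1/D)$. From now on $H\ge4/5$, all constants are absolute, and sums over $k$ run over $|k|\ge2$.

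\begin{prop}\label{prop9}
There is an absolute constant $\tau_0$ such that for $\tau\ge\tau_0$ one can find functions $\rho_k\ge0$, $|k|\ge2$, with spectrum in $[-3\tau,3\tau]$ and with the following properties.

{\rm (i)} $\rho_k(\om_m)=\ind{[k=m]}$ and $\rho_k'(\om_m)=0$ for all $m\ne0$.

{\rm (ii)} The series $\sum\rho_k$ and its first two derivatives converge absolutely and locally uniformly. The function $V=1-\sum\rho_k$ is even, and $0\le V\le1$.

{\rm (iii)} $\displaystyle\|\log V\|_{C^2[-3,3]}+\int_{|y|\ge3}\frac{|\log V(y)|}{y^2}\,dy\le\frac C\tau$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop9}]
We use a localized form of the Hermite--Fej\'er interpolation basis. Put
$$
l_k(x)=\frac{\Lambda(x)}{\Lambda'(\om_k)(x-\om_k)},\qquad
u_k(x)=l_k(x)\big(1-l_k'(\om_k)(x-\om_k)\big),
$$
$$
\rho_k(x)=u_k(x)^2\sigma\big(\tau(x-\om_k)\big)^2 .
$$
Then $u_k(\om_k)=1$, $u_k'(\om_k)=0$, and $u_k$ vanishes at all the other nodes. This gives (i). The spectrum of $\rho_k$ lies in $[-2\tau-1,2\tau+1]$, and $\rho_{-k}(x)=\rho_k(-x)$.

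We have $l_k(\om_k+y)=\int_0^1\Lambda'(\om_k+sy)\,ds/\Lambda'(\om_k)$. By (\ref{hankel}) and Cauchy's estimates, $u_k$ and its first two derivatives are bounded at $\om_k+y$ by $C(1+|y|)^2$. As $\sigma$ is a Schwartz function,
\begin{equation}\label{rho}
|\rho_k^{(p)}(x)|\le\frac{C}{\tau^2(x-\om_k)^2}.
\end{equation}
This holds for $p=0$ and all $x$, and for $p=1,2$ when $|x-\om_k|\ge1$. Together with (\ref{zeros}), it gives the convergence in (ii) and the bound for the first term in (iii). It also gives $V(x)\ge1-C\tau^{-2}$ if $|x-\om_k|\ge1$ for all $|k|\ge2$.

Now let $r=|x-\om_m|\le1$ for some $|m|\ge2$. By (i), (\ref{rho}) and Taylor's formula, $\sum_{k\ne m}\rho_k(x)\le C\tau^{-2}r^2$. Also $\rho_m(x)\le(1+Cr^2)\sigma(\tau r)^2$. Hence
$$
V(x)\ge1-\sigma(\tau r)^2-Cr^2\sigma(\tau r)^2-C\tau^{-2}r^2\ge\big(C^{-1}-C\tau^{-2}\big)\min(1,\tau^2r^2).
$$
For large $\tau$ this proves (ii). It also gives
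$$
|\log V(y)|\le C\sum_k\log\Big(1+\frac1{\tau^2(y-\om_k)^2}\Big).
$$
Indeed, within distance $1/\tau$ of some $\om_k$, $|k|\ge2$, this follows from the last lower bound for $V$. Elsewhere $V\ge C^{-1}$, so $|\log V|\le C\sum\rho_k$, and we use (\ref{rho}).

Finally, split the range $|y|\ge3$ at $|y|=|\om_k|/2$. We see that the $k$th term contributes at most $C\tau^{-1}\om_k^{-2}$ to the integral in (iii). Summation over $k$ completes the proof.
\end{proof}

\begin{prop}\label{prop10}
If $H$ is sufficiently close to $1$, then $c(H)\le D-1+C/D$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop10}]
By (\ref{zeros}), $D\to\infty$ as $H\to1$, so we can apply Proposition \ref{prop9} with $\tau=D/100$. The function $V$ is bounded and non-negative and has spectrum in $[-3\tau,3\tau]$. By Akhiezer's factorization theorem \cite[Sec.~7.5]{Boas}, $V=|Q|^2$ on $\R$, where $Q$ is entire of exponential type at most $3\tau/2$ and has no zeros in the open upper half-plane. The function $e^{3i\tau z}Q(z)^2$ is entire, and it is bounded and zero-free in that half-plane. So its inner factor is a constant times $e^{iaz}$, $a\ge0$. After removing this factor, we see that the outer function
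$$
U(z)=\exp\Big(\frac1{\pi i}\int\frac{z\log V(y)}{y^2-z^2}\,dy\Big),\qquad\Im z>0,
$$
extends to an entire function with spectrum in $[0,6\tau]$, and $|U|=V$ on $\R$.

On $[-2,2]$ we have $U=Ve^{i\theta}$, where $\theta$ is the Hilbert transform of $\log V$. The function $\theta$ is odd, and by (iii)
$$
|\theta'(x)|=\frac1\pi\Big|{\rm p.v.}\int\frac{\log V(x)-\log V(y)}{(x-y)^2}\,dy\Big|\le\frac C\tau,\qquad|x|\le2 .
$$
Recall that $\om_1=\pi/D<2$, and put
$$
L=\frac{\pi+\theta(\om_1)}{\om_1},\qquad\mu=L-\theta'(\om_1).
$$
Then $|L-D|+|\mu-D|\le C/D$.

For the correction at the other nodes we use the trigonometric polynomial
$$
\Pi(y)=\tfrac15\big(-3e^{iy}+4e^{2iy}+4e^{3iy}\big).
$$
It satisfies $\Pi(0)=1$, $\Pi'(0)=17i/5$, and
$$
1-\Re\Pi(y)=\tfrac1{10}\big|2+e^{iy}-e^{2iy}-2e^{3iy}\big|^2\ge0 .
$$
Its slope $17/5$ at the origin exceeds its degree $3$, and this leaves room for the spectrum of $\rho_k$. Define, for real $x$,
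$$
\Phi(x)=1+e^{iLx}\overline{U(x)}-\sum_k\rho_k(x)\,\Pi\Big(\frac{5\mu}{17}(x-\om_k)\Big).
$$
This function is bounded. The second term has spectrum in $[L-6\tau,L]$, and the sum has spectrum in $[\frac5{17}\mu-3\tau,\frac{15}{17}\mu+3\tau]$. For large $D$ both intervals lie in $[0,L]$.

It remains to verify (\ref{interp}). We have $\Re\Phi\ge1-V-\sum\rho_k=0$. At $\pm\om_1$ all the $\rho_k$ vanish to second order, so $V=1$ and $V'=0$ there. By the choice of $L$ and $\mu$,
$$
\Phi(\pm\om_1)=1+e^{\pm i\pi}=0,\qquad\Phi'(\pm\om_1)=-i\big(L-\theta'(\om_1)\big)=-i\mu .
$$
At $\om_m$, $|m|\ge2$, the function $V$ vanishes to second order, and hence so does $U$. By (i),
$$
\Phi(\om_m)=1-\Pi(0)=0,\qquad\Phi'(\om_m)=-\frac{5\mu}{17}\Pi'(0)=-i\mu .
$$
By Proposition \ref{prop8}, the number $L-1$ is admissible.
\end{proof}

Propositions \ref{prop6} and \ref{prop7} give (\ref{two}). Propositions \ref{prop6} and \ref{prop10} give the first equality in (\ref{sharp}). The second follows from (\ref{zeros}), which shows that $D=\frac{\pi}{4\sqrt{1-H}}\big(1+O(1-H)\big)$. Theorem \ref{thm3} is proved. \qed

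\medskip
We do not know a closed formula for $c(H)$ at a fixed $H\in(H_0,1)$, nor for the constant $M$ in (\ref{M}). We also do not know whether the taper in Theorem \ref{thm1}(b) can always be chosen non-negative.

\end{document}
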